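# A Short Proof of Fast Deterministic Point Query with a Tail Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $0<\epsilon\le 1$ and $1\le k\le\sqrt n$, there is a linear sketch with $O(k\log(n/k)+(\log n)/\epsilon^2)$ rows from which every $x\in\mathbb R^n$ can be recovered with error at most $\epsilon\|x_{tail(k)}\|_1$ in each coordinate. The sketch can be computed in $O(n(\log(1/\epsilon)+\log\log n))$ arithmetic operations. This is Theorem 2 of Woodruff's patent US 9,218,389, in a slightly wider range of parameters. We give a short, self-contained proof. The sketch consists of random rows of the Hadamard matrix and two rounds of hashing, and the decoder is one linear program. The analysis uses two union bounds and Hoeffding's inequality.

## BACKGROUND

A frequency summary should be short, quick to compute, and accurate even when a few very large counts dominate the data. Woodruff [1] obtains such a summary using the approach of Nelson, Nguyễn and Woodruff [2]. That proof is brief because it quotes three substantial results:

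- the fast Johnson–Lindenstrauss transform of Ailon and Liberty [3];
- the net argument that derives the restricted isometry property from Johnson–Lindenstrauss concentration [4];
- the theorem that restricted isometry implies stable sparse recovery [5].

It then corrects the recovered vector one coordinate at a time.

## SUMMARY

The proof below needs none of these results and has no correction stage. We build a matrix whose kernel vectors $v$ have two properties: no coordinate exceeds $(\epsilon/10)\|v\|_1$ in magnitude, and no $k$ coordinates carry more than $2/5$ of $\|v\|_1$. Hadamard rows give the first property, and a count of collisions among balls in bins gives the second. Together they imply that $\ell_1$ minimization already has the required accuracy in every coordinate.

## DETAILED DESCRIPTION

For $x\in\mathbb R^n$ and a set $S$ of indices, $x_S$ is $x$ with the coordinates outside $S$ set to zero. The vector $x_{head(k)}$ keeps the $k$ coordinates of largest magnitude, with ties broken arbitrarily, and $x_{tail(k)}=x-x_{head(k)}$. We seek an $m\times n$ matrix $A$ and a procedure Out such that $x'=\mathrm{Out}(Ax)$ satisfies

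$$\|x'-x\|_\infty\le\epsilon\|x_{tail(k)}\|_1\qquad\text{for all }x\in\mathbb R^n.$$

Time is counted in arithmetic operations, with the description of $A$ stored in advance. The symbol $\log$ denotes the base 2 logarithm. All implied constants are absolute, and no attempt is made to optimize them.

### I. Application

Suppose several servers hold frequency vectors $x^1,x^2,\dots$ and each sends its sketch $Ax^i$ to a coordinator. By linearity, the coordinator can form the sketch of any sum or difference of these vectors and estimate all of its entries. The $k$ largest entries do not contribute to the error bound. One matrix works for every input, so it can be reused on data that depend on earlier answers.

### II. Results

Theorem 3 below gives $m=O(k\log(n/k)+(\log n)/\epsilon^2)$ and sketching time $O(n(\log(1/\epsilon)+\log\log n))$ for $0<\epsilon\le1$ and $1\le k\le\sqrt n$. Theorem 2 of [1] states these bounds under the stronger hypothesis $k,1/\epsilon^2<n^{1/2-\alpha}$ for a fixed $\alpha>0$. As in [1], the matrix is chosen at random and decoding requires linear programming.

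The time bound does not depend on $k$, and this needs care. The transform of [3] takes time $O(n\log m)$, which has the stated order only when $k$ is polynomial in $(\log n)/\epsilon$. In our construction the part of the sketch that depends on $k$ takes $O(n)$ time, so the stated bound holds throughout the range.

Several ingredients come from earlier work.

- **Lemma 1** assembles known facts. The use of nearly orthogonal columns for point query is from [1, 2]. Sampled Hadamard rows are the standard random small-bias space [6], and Li and Nakos [7] use sampled Fourier rows for the same purpose. The fast evaluation of a few Hadamard coefficients appears in [3].
- **Lemma 2** is closest to the work of Berinde, Gilbert, Indyk, Karloff and Strauss [8], from which we take the idea of counting collisions in order of decreasing magnitude. They start from an expander, prove an $\ell_1$ restricted isometry property, and then bound kernel vectors by a block decomposition.
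- **Theorem 3** uses the standard null space argument for $\ell_1$ minimization [8, 9]. It also uses two layers of hashing, which Porat and Strauss [10] and Gilbert, Li, Porat and Strauss [11] employ for fast decoding.

The main simplification is in Lemma 2. One union bound over *ordered lists* of coordinates replaces the three stages of [8]. It yields an inequality that can be applied twice in succession, which gives the running time. The other simplification is to impose both kernel conditions in the same linear program, which removes the correction stage.

### III. Implementation of the Algorithm

We use one outside fact, Hoeffding's inequality: the average of $q$ independent uniform signs exceeds $\delta$ in absolute value with probability at most $2e^{-q\delta^2/2}$.

The first step controls single coordinates of kernel vectors.

**Lemma 1:** *Let $n\ge4$ and $0<\delta\le1$. There is an integer matrix $C$ with $n$ columns and $O((\log n)/\delta^2)$ rows such that*

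$$Cv=0\quad\Longrightarrow\quad\|v\|_\infty\le\delta\|v\|_1,\tag{1}$$

*and $Cx$ can be computed in time $O(n(\log(1/\delta)+\log\log n))$.*

**Proof:** Padding vectors with zeros, we may assume $n=2^\ell$ and index the coordinates by $\mathbb F_2^\ell$. Let $q=\lceil4\delta^{-2}\ln n\rceil$. If $q\ge n$, take $C=I$. Otherwise choose $a_1,\dots,a_q\in\mathbb F_2^\ell$ independently and uniformly, and set

$$C_{rj}=(-1)^{a_r\cdot j},\qquad \beta(u)=\frac1q\sum_{r=1}^q(-1)^{a_r\cdot u}.$$

For each $u\ne0$, Hoeffding's inequality gives $\Pr[|\beta(u)|>\delta]\le2/n^2$. We can therefore fix the $a_r$ so that $|\beta(u)|\le\delta$ for all $u\neq0$. If $Cv=0$, then for every $i$,

$$0=\tfrac1q(C^TCv)_i=v_i+\sum_{j\ne i}\beta(i+j)\,v_j,$$

which proves (1).

To compute $Cx$, let $s=\lceil\log q\rceil\le\ell$. Split each index as $j=(j',j'')$, where $j'$ has $s$ bits. The row belonging to $a=(a',a'')$ has value

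$$\sum_{j''}(-1)^{a''\cdot j''}\Big(\sum_{j'}(-1)^{a'\cdot j'}x_{(j',j'')}\Big).$$

The inner sums, for all $a'$ and $j''$, are produced by $s$ rounds of the butterfly $(y,z)\mapsto(y+z,y-z)$, one round for each bit of $j'$. This costs $ns$ operations. The $q$ outer sums have $qn/2^s\le n$ terms in total. The time is thus $O(n\log q)$. ∎

The second step controls groups of $k$ coordinates. It shows that hashing nearly preserves the mass of the head, so its output can be hashed again.

**Lemma 2:** *Let $n\ge2$, $1\le k\le n$ and $d\ge1$ be integers, and put $w=\lceil dk\,(2n^{2/d})^{10}\rceil$. There is a rational $w\times n$ matrix $B$, with at most $d$ nonzero entries per column, such that every $v\in\mathbb R^n$ satisfies $\|Bv\|_1\le\|v\|_1$ and*

$$\|v_{head(k)}\|_1\le\|(Bv)_{head(dk)}\|_1+\tfrac15\|v\|_1.\tag{2}$$

**Proof:** Give each coordinate $d$ numbered balls, and throw all the balls independently and uniformly into $w$ bins. Let $B_{rj}$ be the fraction of the balls of coordinate $j$ that land in bin $r$. The columns of $B$ are nonnegative and sum to 1, so $\|Bv\|_1\le\|v\|_1$.

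Given a list of $t$ distinct coordinates, line up their $dt$ balls in the order of the list, taking the balls of each coordinate in numerical order. Call a ball a *collision* if it shares its bin with an earlier ball that is among the first $dk$ in the line.

Fix the list. Whatever the earlier balls do, the next ball is a collision with probability at most $dk/w$. There are at most $2^{dt}$ possible sets of collisions, so

$$\Pr[\text{at least }dt/10\text{ collisions}]\le2^{dt}(dk/w)^{dt/10}\le n^{-2t}.$$

There are at most $n^t$ lists of length $t$, and $\sum_{t=1}^n n^{-t}<1$. Hence we can fix $B$ so that, for every $t$, every list of length $t$ has at most $dt/10$ collisions.

Now take any $v$. List all coordinates by decreasing magnitude $\mu_1\ge\dots\ge\mu_n$, and put $\mu_{n+1}=0$. Give each ball of coordinate $j$ the value $v_j/d$ and the weight $|v_j|/d$. Then $(Bv)_r$ is the sum of the values in bin $r$.

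Let $c_t$ count the collisions among the first $dt$ balls, with $c_0=0$. These are the collisions of the list of the first $t$ coordinates, so $c_t\le dt/10$. Summing by parts, the total weight of all collisions is

$$W=\frac1d\sum_{t=1}^n(c_t-c_{t-1})\mu_t=\frac1d\sum_{t=1}^nc_t(\mu_t-\mu_{t+1})\le\frac1{10}\sum_{t=1}^nt(\mu_t-\mu_{t+1})=\frac{\|v\|_1}{10}.$$

Consider the bins occupied by the first $dk$ balls. There are at most $dk$ of them. The earliest balls in these bins are exactly the non-collisions among the first $dk$ balls, so they weigh at least $\|v_{head(k)}\|_1-W$ in total. Every other ball in these bins is a collision, so those balls weigh at most $W$ in total. The triangle inequality in each bin gives

$$\|(Bv)_{head(dk)}\|_1\ge\|v_{head(k)}\|_1-2W,$$

and (2) follows. ∎

With $d$ constant, Lemma 2 gives a fast sketch. With $d$ logarithmic, it gives a short one. We apply these in turn and add the rows from Lemma 1.

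**Theorem 3:** *Let $n\ge4$, $0<\epsilon\le1$, and let $k$ be an integer with $1\le k\le\sqrt n$. There is a rational $m\times n$ matrix $A$ with*

$$m=O\big(k\log(n/k)+(\log n)/\epsilon^2\big)$$

*such that $Ax$ can be computed in time $O(n(\log(1/\epsilon)+\log\log n))$ and the following holds for every $x\in\mathbb R^n$. If $x'=\mathrm{Out}(Ax)$ is any solution of the linear program*

$$\text{minimize }\|z\|_1\quad\text{subject to}\quad Az=Ax,$$

*then $\|x'-x\|_\infty\le\epsilon\|x_{tail(k)}\|_1$.*

**Proof:** Choose three matrices.

- Take $C$ from Lemma 1 with $\delta=\epsilon/10$.
- Take $B_1$ from Lemma 2 with parameters $(n,k,80)$. It has $w_1=O(kn^{1/4})=O(n^{3/4})$ rows, and $w_1\ge80k$.
- Take $B_2$ from Lemma 2 with parameters $(w_1,80k,d_2)$, where $d_2=\lceil\log w_1\rceil$. Since $w_1^{2/d_2}\le4$, it has $w_2=O(k\log n)$ rows.

Let

$$A=\begin{pmatrix}C\\ B_2B_1\end{pmatrix}.$$

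Since $\log n\le2\log(n/k)$, the number of rows is as stated. Computing $B_2(B_1x)$ takes $O(n+d_2w_1+w_2)=O(n)$ operations, and Lemma 1 bounds the time for $Cx$.

Put $v=x'-x$, so that $Cv=0$ and $B_2B_1v=0$. Applying (2) first to $B_1$ and then to $B_2$ gives

$$\|v_{head(k)}\|_1\le\|(B_1v)_{head(80k)}\|_1+\tfrac15\|v\|_1\le\tfrac15\|B_1v\|_1+\tfrac15\|v\|_1\le\tfrac25\|v\|_1 .$$

Let $S$ index the $k$ largest coordinates of $x$ in magnitude, and let $T$ be its complement. Because $x$ is feasible for the linear program,

$$\|x_S\|_1+\|x_T\|_1\ge\|x+v\|_1\ge\|x_S\|_1-\|v_S\|_1+\|v_T\|_1-\|x_T\|_1 .$$

As $\|v_S\|_1\le\|v_{head(k)}\|_1$, it follows that

$$2\|x_T\|_1\ge\|v\|_1-2\|v_S\|_1\ge\tfrac15\|v\|_1.$$

Finally, (1) gives $\|v\|_\infty\le(\epsilon/10)\|v\|_1\le\epsilon\|x_{tail(k)}\|_1$. ∎

The three random choices in the proof fail with total probability at most $2/n+1/(n-1)+1/(w_1-1)=O(n^{-1/4})$. A randomly drawn $A$ therefore works for all $x$ simultaneously with high probability.

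Taking $k=\lfloor1/\epsilon^2\rfloor$ recovers Corollary 3 of [1].

**Corollary 4:** *Let $n\ge4$, $0<\epsilon\le1$ and $1/\epsilon^2\le\sqrt n$. There is a matrix $A$ with $O((\log n)/\epsilon^2)$ rows such that $Ax$ can be computed in time $O(n(\log(1/\epsilon)+\log\log n))$, and for every $x\in\mathbb R^n$ the vector $x'=\mathrm{Out}(Ax)$ satisfies*

$$\|x'-x\|_\infty\le\epsilon\|x_{tail(\lfloor1/\epsilon^2\rfloor)}\|_1 .$$

## REFERENCES CITED

[1] D. P. Woodruff, "Fast Distributed Database Frequency Summarization," US Patent 9,218,389 B2, 2015.

[2] J. Nelson, H. L. Nguyễn and D. P. Woodruff, "On Deterministic Sketching and Streaming for Sparse Recovery and Norm Estimation," RANDOM 2012; arXiv:1206.5725.

[3] N. Ailon and E. Liberty, "Fast Dimension Reduction Using Rademacher Series on Dual BCH Codes," Discrete Comput. Geom. 42 (2009), 615–630.

[4] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, "A Simple Proof of the Restricted Isometry Property for Random Matrices," Constr. Approx. 28 (2008), 253–263.

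[5] E. Candès, J. Romberg and T. Tao, "Stable Signal Recovery from Incomplete and Inaccurate Measurements," Comm. Pure Appl. Math. 59 (2006), 1207–1223.

[6] J. Naor and M. Naor, "Small-Bias Probability Spaces: Efficient Constructions and Applications," SIAM J. Comput. 22 (1993), 838–856.

[7] Y. Li and V. Nakos, "Deterministic Sparse Fourier Transform with an $\ell_\infty$ Guarantee," arXiv:1903.00995.

[8] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, "Combining Geometry and Combinatorics: A Unified Approach to Sparse Signal Recovery," arXiv:0804.4666. See Lemmas 9 and 16 and Theorem 3.

[9] A. Cohen, W. Dahmen and R. DeVore, "Compressed Sensing and Best $k$-Term Approximation," J. Amer. Math. Soc. 22 (2009), 211–231.

[10] E. Porat and M. J. Strauss, "Sublinear Time, Measurement-Optimal, Sparse Recovery For All," SODA 2012; arXiv:1012.1886.

[11] A. C. Gilbert, Y. Li, E. Porat and M. J. Strauss, "For-all Sparse Recovery in Near-Optimal Time," ICALP 2014; arXiv:1402.1726.
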